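\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{itemsep=0pt,label=(\roman*)}

\newcommand\I{\mathcal{I}}
\newcommand\Q{\mathcal{Q}}
\newcommand\Se{\mathcal{S}}
\newcommand\K{\mathcal{K}}
\newcommand\U{\mathcal{U}}
\newcommand\D{\mathcal{D}}
\newcommand\M{\mathcal{M}}
\newcommand\up{{\uparrow}}
\newcommand\dn{{\downarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Communicating Classes in Closed Networks of Pass-and-Swap Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed networks of the pass-and-swap (P\&S) queues of Comte and Dorsman have a product-form stationary distribution on each communicating class. These authors identified the classes for one or two queues when every customer of a queue receives service, and left the general case open. This paper determines the classes for two families of networks, assuming that customers never change class and that a waiting customer cannot be put into service by adding customers ahead of it. The first family consists of tandems of two queues with a common swapping graph. We show that the customers split into cells, read off from the modules of a partial order, and that the communicating classes are the orbits of an explicit abelian group acting on each cell by powers of Sch\"utzenberger's promotion. For multi-server queues with a placement order, this yields a necessary and sufficient condition for irreducibility at all population sizes. The second family consists of networks in which every class visits at least three queues, with class-dependent routing and queue-dependent swapping graphs. There, the only invariants are cyclic words carried by deterministic routes, and we obtain an exact irreducibility criterion. As an application, we settle the irreducibility of the three machine-cluster protocols proposed by Comte and Dorsman. \\[.1cm]
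\textbf{Keywords:} Pass-and-swap queue, closed network, irreducibility, product-form stationary distribution, promotion, modular decomposition.
\end{abstract}

\section{Introduction}

The classical theorems on closed queueing networks~\cite{bcmp,kelly} describe the stationary distribution in two parts: a product of factors, one per queue, and a set of states over which this product is normalized. The second part is usually settled by assuming irreducibility. If the assumption fails, the long-run behavior depends on the initial state, and normalizing over the whole state space can give wrong performance measures.

\paragraph{The irreducibility problem}

This difficulty is central for the pass-and-swap (P\&S) queues of Comte and Dorsman~\cite{CD21}. These are order-independent queues~\cite{BK95} in which each service completion starts a chain of replacements, governed by a graph on the customer classes. In a closed network of one or two such queues, the replacements preserve a partial order, called the placement order. It is shown in~\cite[Propositions~3 and~5]{CD21} that nothing else is preserved if all customers of one queue always receive service.

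That condition excludes the multi-server queues used in the applications of~\cite[Section~6]{CD21}, where irreducibility is therefore assumed. Finding weaker conditions is described as challenging in~\cite[Remark~4]{CD21}, and the conclusion of that paper asks for a characterization of the irreducibility properties of closed networks.

\paragraph{Related work}

Dorsman and Gardner~\cite{DG24} give sufficient conditions for larger closed networks of P\&S queues to have a product form. Comte, Dorsman, and Gardner~\cite{CDG26} use closed tandems as a common model for many skill-based service systems.

In a tandem, the P\&S mechanism coincides with the promotion operator of Sch\"utzenberger~\cite{S72,S09}, in the extended form of Ayyer, Klee, and Schilling~\cite{AKS14}. The latter authors prove irreducibility and a product formula when promotion may start at every position, and Wang~\cite{W26} bounds the mixing time when the position is chosen uniformly. Our concern is the situation where most positions receive no service. We also borrow the notion of a module from Gallai~\cite{G67}, partially commuting letters from Cartier and Foata~\cite{CF69}, and an invariant of oriented cycles from Pretzel~\cite{P86}.

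\paragraph{Contributions}

We assume that customers keep their class, and that rate functions satisfy a monotonicity condition (Assumption~\ref{ass}) that holds for all multi-server queues.

Theorem~\ref{theo:tandem} describes the communicating classes of a tandem of two queues with a common swapping graph. The customers are partitioned into \emph{cells}, which can be computed in polynomial time. Cells can be interleaved in every way that the partial order allows, while each cell on its own behaves like a tandem of single-server queues. In particular, when the partial order has no nontrivial module, the network is irreducible as soon as some customer other than a head can be in service. For multi-server queues, Corollary~\ref{cor:multi} tells exactly which placement orders give an irreducible network at all population sizes.

Theorem~\ref{theo:three} describes the communicating classes when every class visits at least three queues, and Corollary~\ref{cor:three} turns it into an irreducibility criterion. Placement orders play no role in these networks: customers that can be swapped can also be put in either order. Corollary~\ref{cor:cluster} applies our results to the protocols of~\cite{CD21}.

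Two limits should be noted. Theorem~\ref{theo:tandem} reduces the problem to the orbits of promotion inside each cell, and we do not enumerate these orbits. We also do not treat networks, other than the tandem and the single closed queue, in which some class visits fewer than three queues.

\paragraph{Structure of the paper}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:tandem} and~\ref{sec:three} treat the two families of networks, Section~\ref{sec:app} turns to machine clusters, and Section~\ref{sec:ccl} lists remaining questions. The two longest proofs are in the appendix.

\section{Closed networks of pass-and-swap queues} \label{sec:model}

\subsection{Definition}

\paragraph{Queues}

Let $\I$ be a finite set of customer classes. The state of a P\&S queue is the sequence $c=(c_1,\ldots,c_n)$ of the classes of its customers, from head to tail. Its \emph{rate function} $\mu(c)$ depends only on the number of customers of each class, is non-decreasing in these numbers, and vanishes only at the empty state. The customer in position~$p$ completes service at rate
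\[
\Delta\mu(c_1,\ldots,c_p)=\mu(c_1,\ldots,c_p)-\mu(c_1,\ldots,c_{p-1}).
\]
It is \emph{in service} if this rate is positive. The head is always in service.

Two classes are \emph{swappable} if they are adjacent in an undirected graph on $\I$, the \emph{swapping graph}. A customer that completes service gives up its position and moves towards the tail. Whenever the moving customer meets a swappable one, it takes the position of that customer, which moves on instead. The customer that gets past the tail departs. We write $\delta_p(c)=(d,i)$ if a completion in position~$p$ leaves state~$d$ and makes a class-$i$ customer depart.

\begin{assumption} \label{ass}
For each state $c$ and classes $i,j$, if $\Delta\mu(c,i)=0$, then $\Delta\mu(c,j,i)=0$.
\end{assumption}

All rate functions in this paper satisfy this assumption. It holds whenever $\mu$ is submodular. Examples are the queue with $m$ identical servers and the \emph{multi-server queues} of~\cite{CD21}, where each class~$i$ has a nonempty set $\Se_i$ of servers with positive rates, and $\mu(c)$ is the total rate of the servers in $\Se_{c_1}\cup\cdots\cup\Se_{c_n}$.

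\paragraph{Networks}

A closed network has a finite set $\Q$ of queues, each with its own rate function $\mu_q$ and swapping graph. There are $\ell_i\ge1$ customers of class~$i$. They are routed within a set $\Q_i\subseteq\Q$ according to an irreducible stochastic matrix $p^i$. A network state $\sigma=(c^q)_{q\in\Q}$ is any arrangement of the customers in the queues that they may visit.

\subsection{Stationary analysis}

Let $\Phi_q(c)=\prod_{p}1/\mu_q(c_1,\ldots,c_p)$. The proof of~\cite[Theorem~2]{CD21} establishes that, for each $c$ and $i$,
\begin{equation} \label{eq:balance}
\Phi_q(c)=\sum_{(d,p):\,\delta_p(d)=(c,i)}\Phi_q(d)\,\Delta\mu_q(d_1,\ldots,d_p).
\end{equation}
The next result is a standard consequence; compare~\cite[Section~3.4]{kelly} and~\cite{CD21,DG24}.

\begin{proposition} \label{prop:pf}
Let $(\lambda_{q,i})_{q\in\Q_i}$ be a positive invariant vector of $p^i$. Every communicating class is closed, and its stationary distribution is proportional to
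\begin{equation} \label{eq:pf}
\pi(\sigma)=\prod_{q\in\Q}\Phi_q(c^q)\prod_p\lambda_{q,c^q_p}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that queue~$q$ ends with a class-$i$ customer in $\sigma$, and delete this customer to obtain $\sigma^-$. By~\eqref{eq:balance}, the flow into $\sigma$ due to arrivals at~$q$ equals $\pi(\sigma^-)\sum_u\lambda_{u,i}p^i_{uq}=\pi(\sigma^-)\lambda_{q,i}=\pi(\sigma)\mu_q(c^q)$. Summing over~$q$ shows that $\pi$ is stationary. A finite Markov process with a positive stationary measure has no transient state.
\end{proof}

Hence two states communicate as soon as one leads to the other, and we may run transitions backwards. The map $c\mapsto\delta_1(c)$ is a bijection from nonempty states to pairs $(d,i)$: to invert it, let the class-$i$ customer move from the tail of $d$ to the head under the same swapping rule. To \emph{rewind} the last customer of queue~$q$ to a queue~$u$ from which it may have come, we remove it from~$q$ and apply this inverse at~$u$. Rewinding does not change the communicating class.

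\section{Tandem networks of two queues} \label{sec:tandem}

In this section there are two queues, with rate functions $\mu$ and $\nu$ and a common swapping graph. Each departing customer joins the other queue. States are written $(c;d)$.

\subsection{Introductory example}

Take one customer of each class $1,2,3,4$, the swapping edges $\{1,3\}$, $\{2,3\}$, $\{2,4\}$, and the placement order $1\prec3$, $2\prec3$, $2\prec4$. Let only heads be in service. If the second queue is empty, a service at each queue in turn changes $c$ as follows:
\[
1234\to2143\to1234,\qquad 1243\to2413\to2134\to1243.
\]
These two cycles give two communicating classes. In the first one, whenever the first queue holds two customers, they are customers~1 and~2. In the second one, they can also be customers~2 and~4. Even the per-class queue lengths thus depend on the initial state.

Now add to the first queue a server dedicated to class~4. The two classes merge, although this server treats customers~1, 2, and~3 alike. Theorem~\ref{theo:tandem} tells how far the effect of such a server spreads.

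\subsection{Queueing model}

\paragraph{Customer order}

We regard customers of the same class as swappable, which does not alter the dynamics. Given a state $(c;d)$, list $c$ followed by the reverse of~$d$, and number the customers of each class in order of appearance. Let $\prec$ be the transitive closure of the relation ``is listed before and is swappable with''. This turns the set of customers into a partially ordered set~$P$.

A transition only interchanges adjacent non-swappable customers of the list and shifts the boundary between the queues. It therefore preserves $P$. We let $\Sigma_P$ be the set of states whose list is a linear extension of $P$. If the initial state adheres to a placement order, then $P$ is that order with class~$i$ replaced by a chain of length $\ell_i$, and $\Sigma_P$ is the state space of~\cite[Section~5.2]{CD21}.

We view $\mu$ and $\nu$ as functions of subsets of $P$. We write $\up A$ and $\dn A$ for the up-set and the down-set generated by~$A$, and $\min A$ and $\max A$ for its sets of minimal and maximal elements. A \emph{word} of $A$ is a linear extension of $A$, and $w|_A$ is the restriction of a word $w$ to $A$.

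\paragraph{Promotion}

Given a word $w$ and an element $x$, let $x$ give up its position and move to the right. Whenever the moving element meets a greater one, the two exchange roles. Append the last moving element, and call the result $\partial_xw$. The chain of moving elements is the \emph{path}. It ends at a maximal element. Adjacent elements of a word are comparable exactly when they are swappable, so this is the P\&S mechanism of the first queue. The second queue does the same for the reverse order.

For a nonempty up-set $U$, let $\partial_Uw=\partial_xw$, where $x$ is the first element of $U$ in $w$. \emph{Promotion} is the map $\partial$ obtained by starting from the first element of $w$. It is a bijection, and its inverse is the mirror operation. The map $\partial_U$ applies $\partial$ to $w|_U$ and leaves $w|_{P\setminus U}$ unchanged.

\begin{lemma} \label{lem:flush}
\leavevmode
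\begin{enumerate}
\item Let $U_1,U_2,\ldots$ be nonempty up-sets, each occurring infinitely often, with union $H$. Suppose that $w$ and $w'$ have the same restrictions to $H$ and to $P\setminus H$. If $\partial_{U_1},\partial_{U_2},\ldots$ are applied in turn to both words, then the two paths always coincide and the words eventually become equal.
\item When $\partial$ is iterated, every maximal element ends the path infinitely often.
\end{enumerate}
\end{lemma}

\begin{proof}
The paths depend only on the restriction to $H$. Each operation deletes the position where it starts and creates one at the end, and the other positions occupied by $H$ remain so. The first position occupied by $H$ keeps its element until it is deleted, which happens at the next $U_t$ containing that element. All original positions of $H$ thus disappear, after which $H$ stands behind $P\setminus H$ in both words. This proves~(i). For~(ii), every position is eventually deleted, and a maximal element leaves its position only by ending a path.
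\end{proof}

\paragraph{Cells}

A nonempty set $M\subseteq P$ is a \emph{module} if each element outside $M$ is below all of $M$, above all of $M$, or incomparable with all of $M$. It is \emph{uniform} if
\begin{equation} \label{eq:uniform}
\mu(\dn x)=\mu(\dn M)\quad\text{and}\quad\nu(\up x)=\nu(\up M),\qquad\forall x\in M.
\end{equation}
A \emph{cell} is a maximal uniform module. A cell $M$ is a \emph{source} if $\mu(\dn M)>\mu(\dn M\setminus M)$, and a \emph{sink} if $\nu(\up M)>\nu(\up M\setminus M)$.

\begin{lemma} \label{lem:servers}
There is a family $\U$ of nonempty up-sets, with $P\in\U$, such that:
\begin{enumerate}
\item a customer of the first queue is in service if and only if it is the first element of some $U\in\U$;
\item a set $M$ satisfies the first equation of~\eqref{eq:uniform} if and only if each $U\in\U$ contains $M$ or is disjoint from it;
\item a cell is a source if and only if it is a minimal cell of some $U\in\U$.
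\end{enumerate}
The symmetric statements hold for the second queue, with a family $\D$ of down-sets.
\end{lemma}

\begin{proof}
Call $F\subseteq P$ \emph{closed} if $\mu(F\cup\{x\})>\mu(F)$ for each $x\notin F$. For $A\subseteq P$, let $\bar A=\{x:\mu(A\cup\{x\})=\mu(A)\}$. By Assumption~\ref{ass}, $\mu(\bar A)=\mu(A)$, and $\bar A$ is the smallest closed set containing $A$. Let $\U$ consist of the sets $\up(P\setminus F)=\{x:\dn x\not\subseteq F\}$, with $F\ne P$ closed. The choice $F=\emptyset$ gives $P$.

The first element of $\up(P\setminus F)$ in a word is the first element outside $F$. If $A$ is the set of customers ahead of $x$, then $x$ is in service if and only if some closed set contains $A$ but not $x$. This proves~(i). Both conditions in~(ii) say that the sets $\dn x$, $x\in M$, have the same closure. Both conditions in~(iii) say that some closed set contains $\dn M\setminus M$ but not $\dn M$.
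\end{proof}

The union of two intersecting modules is a module, and by~(ii) it is uniform if both are. The cells thus form a partition $\M$ of $P$, ordered by $\prec$. Minimal cells are sources and maximal cells are sinks. Two customers share a cell if and only if the smallest module containing them is uniform. That module is found by repeatedly adding an element that violates the definition, so the cells can be computed in polynomial time from the values of $\mu$ and $\nu$.

\subsection{Communicating classes}

A chain of cells is \emph{saturated} if no cell lies strictly between two consecutive members. Let $\Gamma$ be the subgroup of $\mathbb Z^{\M}$ generated by the indicator vectors of the saturated chains that lead from a source up to a sink. Every state communicates with one in which the second queue is empty, so it suffices to compare such states.

\begin{theorem} \label{theo:tandem}
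Under Assumption~\ref{ass}, two states $(c;\emptyset)$ and $(c';\emptyset)$ of $\Sigma_P$ communicate if and only if there is a vector $k\in\Gamma$ such that
\[
c'|_M=\partial^{\,k_M}(c|_M),\qquad\forall M\in\M.
\]
\end{theorem}

The hard part is to show that the interleaving of the cells is irrelevant. We do so by an induction that needs a more general setting.

Let $\approx$ be any equivalence relation on the words of a finite partially ordered set $P$. For $C\subseteq P$, a \emph{$C$-pair} consists of two words that differ by the interchange of two adjacent elements, exactly one of which lies in $C$. The set $C$ is \emph{free} if the words of every $C$-pair are equivalent. Unions, intersections, and complements of free sets are free. If $P$ is partitioned into free sets, then words with the same restrictions to the parts are equivalent, since one can be sorted into the other by adjacent interchanges.

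If $C$ is a free up-set or down-set, we write $\langle a,e\rangle$ for a word with restrictions $a$ to $C$ and $e$ to $P\setminus C$. Such a set $C$ is a \emph{driver} if it is nonempty and
\begin{equation} \label{eq:driver}
\langle a,e\rangle\approx\langle a',e'\rangle
\iff
\langle\partial a,e\rangle\approx\langle\partial a',e'\rangle
\end{equation}
for all $e,e'$ and all $a,a'$ with the same promotion path.

\begin{proposition} \label{prop:dec}
If $P$ is a driver, then $P$ can be partitioned into free modules in such a way that every driver is a union of parts.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

\begin{lemma} \label{lem:drivers}
Let $c\approx c'$ mean that $(c;\emptyset)$ and $(c';\emptyset)$ communicate. Then all members of $\U$ and $\D$ are drivers. Moreover, $\langle a,e\rangle\approx\langle\partial a,e\rangle$ for each of them.
\end{lemma}

\begin{proof}
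For $U\in\U$, Lemma~\ref{lem:servers} gives $c\approx\partial_Uc$. Hence $U$ is free by Lemma~\ref{lem:flush}, and the claim follows.

Now let $D\in\D$. Take a $D$-pair, with interchanged customers $x\in D$ and $y\notin D$. Rewinding the customers behind them gives states $(c,x,y;d)$ and $(c,y,x;d)$. We may replace $d$ by $(d_0,d_1)$, where $d_0=d|_{P\setminus D}$ and $d_1=d|_D$. Indeed, repeatedly serving the first customer of $D$ in the second queue takes both arrangements to the same state.

Choose $\hat d_0$ and $\hat d_1$ with $\delta_1(\hat d_0)=(d_0,y)$ and $\delta_1(\hat d_1)=(d_1,x)$. The customers of $d_1$ are not above $y$, because $D$ is a down-set, and not below $y$, because they are listed after it. Thus $y$ is incomparable with all of $\hat d_1$, and $(c;\hat d_0,\hat d_1)\in\Sigma_P$. In this state, the heads of $\hat d_0$ and $\hat d_1$ can be served in either order. The outcomes are $(c,y,x;d_0,d_1)$ and $(c,x,y;d_0,d_1)$. Hence $D$ is free.

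Finally, start from $(a,e;\emptyset)$, where $a$ is a word of $D$. Rewind $e$ and serve the head of the first queue. The departing customer is the only element of $D$ in the second queue, so it can return at once. Undoing the rewinding gives $(\partial a,e;\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:tandem}]
\emph{Sufficiency.} By Lemmas~\ref{lem:servers} and~\ref{lem:drivers}, the parts given by Proposition~\ref{prop:dec} are uniform modules. Each cell is a union of parts, and is therefore free. Only the restrictions of $c$ to the cells matter.

Take a saturated chain $M_1\prec\cdots\prec M_r$ from a source to a maximal cell, and $U\in\U$ in which $M_1$ is minimal. Arrange the cells in contiguous blocks as follows: the cells outside $U$, then $M_1$, then the remaining cells of $\dn M_2$, then those of $\dn M_3$, and so on, and finally all others. No cell placed between $M_j$ and $M_{j+1}$ is above $M_j$. So $\partial_U$ applies $\partial$ to each of $M_1,\ldots,M_r$ and to no other cell.

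A saturated chain from a minimal cell to a sink is realized in the same way, by promoting a set $D\in\D$ in which the sink is maximal. Any other generator of $\Gamma$ equals its extension up to a maximal cell, plus its extension down to a minimal cell, minus its extension in both directions. As communication is symmetric, all of $\Gamma$ is realized.

\emph{Necessity.} Consider the tandem formed by the customers of one cell $M$, and let $\alpha$ and $\beta$ denote service of the head of its first and second queue. When both queues are nonempty, $\alpha$ and $\beta$ commute. Indeed, let $x$ and $y$ be the customers that would depart from the two queues. In either order, $x$ and $y$ end at the tails of their own queues if they are swappable, and at the tails of the opposite queues otherwise. Any admissible sequence of $k_M$ operations of each kind that starts with an empty second queue can thus be rearranged so that $\alpha$ and $\beta$ alternate. Its effect is $\partial^{\,k_M}$.

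Now consider a service completion in the first queue of the full network. It starts at the first element of a source. An element outside a cell that is above one of its members stands behind the whole cell. Hence the path follows the promotion path within its current cell to the end. If it goes further, that cell lies entirely in the first queue, and the path enters a covering cell at its first element. The transition therefore involves a saturated chain from a source to the cell of the departing customer. It acts as $\alpha$ on this last cell, and as $\alpha$ followed by $\beta$ on the others. Symmetrically, a completion in the second queue involves a saturated chain descending from a sink. It acts as $\beta$ on its last cell, and as $\beta$ followed by $\alpha$ on the others.

Along a trajectory from $(c;\emptyset)$ to $(c';\emptyset)$, let $k_M$ count the operations $\alpha$ applied to $M$. Match each departure from the first queue with a return of a customer of the same cell. Two matched transitions contribute a generator of $\Gamma$ to $k$. Hence $k\in\Gamma$.
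\end{proof}

\begin{remark}
Theorem~\ref{theo:tandem} also covers the single closed queue of~\cite[Section~5.1]{CD21}, upon taking $\nu$ constant on nonempty states. Sufficiency then uses only the maps $\partial_U$, $U\in\U$. These are the transitions of the closed queue, and each of them is a succession of two transitions of the tandem.
\end{remark}

\subsection{Irreducibility}

\begin{corollary} \label{cor:chains}
If every cell is totally ordered, the tandem is irreducible on $\Sigma_P$. This holds in particular if the only modules of $P$ are $P$ and the singletons, and a customer other than a head is in service in some state of $\Sigma_P$.
\end{corollary}

\begin{proof}
A chain has only one word. In the particular case, $P$ is not uniform by Lemma~\ref{lem:servers}, so the cells are singletons.
\end{proof}

Suppose now that both queues are multi-server queues, with server sets $\Se_i$ and $\K_i$, and fix a placement order on $\I$. Put $\bar\Se_i=\bigcup_{j\preceq i}\Se_j$ and $\bar\K_i=\bigcup_{j\succeq i}\K_j$.

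\begin{corollary} \label{cor:multi}
For a tandem of multi-server queues, the following statements are equivalent:
\begin{enumerate}
\item for all positive $(\ell_i)_{i\in\I}$, the states adhering to the placement order form one communicating class;
\item this holds when $\ell_i=2$ for each $i\in\I$;
\item every module of the placement order on which $\bar\Se_i$ and $\bar\K_i$ are constant is totally ordered.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition~\eqref{eq:uniform} says that $\bar\Se_i$ and $\bar\K_i$ are constant on $M$. Each class is a uniform module of $P$, so the cells are unions of classes and do not depend on $\ell$. Thus (iii) implies (i), which implies (ii).

If (iii) fails, some cell $M$ is not totally ordered, and its classes have $m\ge2$ linear extensions. Let $\ell_i=2$. Call a word of $M$ \emph{doubled} if the two customers of each class are adjacent. There are $m$ doubled words. Two successive promotions of a doubled word pass through the same classes and produce a doubled word, so its orbit has at most $2m$ elements.

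The $m$ linear extensions form a connected graph under adjacent interchanges. Each edge of this graph, interchanging classes $i$ and $j$, yields four words that are doubled except for one factor $ijij$, $jiji$, $ijji$, or $jiij$. These words are all distinct, so $M$ has at least $m+4(m-1)>2m$ words. Promotion thus has several orbits on $M$, and (ii) fails by Theorem~\ref{theo:tandem}.
\end{proof}

\section{Networks with longer routes} \label{sec:three}

We return to the networks of Section~\ref{sec:model} and assume that $|\Q_i|\ge3$ for each class~$i$.

\subsection{Introductory example}

Let three single-server queues form a cycle, and put two swappable customers in one of them. Emptying a queue into the next one reverses their order. After three such transfers they are back in the initial queue in the opposite order, so no placement order survives. On the other hand, mutually non-swappable customers that travel on this cycle keep their cyclic order forever. We will see that invariants of this second kind are the only ones.

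\subsection{Queueing model}

Two distinct classes are \emph{linked} if they are swappable in some queue that both visit. A \emph{component} is a connected component of this relation, and its \emph{size} is its number of customers. A component is \emph{locked} on a directed cycle $C=(q_1\to\cdots\to q_m\to q_1)$ if all its classes are routed deterministically along~$C$.

Two components locked on $C$ \emph{commute} if $\Delta\mu_q(i,j)>0$ for some queue $q$ of $C$, some class $i$ in one of them, and some class $j$ in the other. Given a state, list the customers of the components locked on $C$, reading $q_m,q_{m-1},\ldots,q_1$ from head to tail, and replace each customer by its component. The \emph{necklace} of $C$ is this sequence, considered up to rotations and interchanges of adjacent commuting letters.

\subsection{Communicating classes}

\begin{theorem} \label{theo:three}
Suppose that Assumption~\ref{ass} holds and that every class visits at least three queues. Two states communicate if and only if they have the same necklace on every cycle.
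\end{theorem}

\begin{proof}
A transition only moves customers of the component in which it starts. Suppose that this component is locked on $C$, and that a class-$j$ customer completes service in queue~$q$. At the level of components, its letter is deleted and appended to the next queue. The letter thus jumps over those ahead of it in~$q$. If $i$ is the class of a customer ahead of it, Assumption~\ref{ass} gives $\Delta\mu_q(i,j)>0$. The two letters are therefore equal or commute, and all necklaces are invariant. The converse is proved in Appendix~\ref{app:three}.
\end{proof}

The \emph{blocking graph} has the locked components as vertices. Two of them are adjacent if they are locked on the same cycle and do not commute.

\begin{corollary} \label{cor:three}
Under the assumptions of Theorem~\ref{theo:three}, the network is irreducible if and only if the blocking graph is a forest in which each vertex of size at least two is isolated or has a single neighbor, of size one.
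\end{corollary}

\begin{proof}
Suppose that the condition holds. Unless the graph is empty, some vertex $B$ is isolated or has a single neighbor $A$, of size one. All copies of $B$ can be slid to stand just after $A$ and then be carried along with it. If $B$ is isolated, they can be put anywhere. Deleting $B$ and using induction shows that each cycle has only one necklace.

If the condition fails, one of three situations occurs. First, two adjacent vertices may have size at least two. The cyclic sequence of their letters is then invariant and can be chosen in several ways. Second, a vertex $A$ of size at least two may have two neighbors of size one. Whether they lie between the same two consecutive copies of $A$ is then invariant. Third, vertices $B_1,\ldots,B_r$ of size one may form a cycle. The number of indices $t$, taken modulo $r$, such that $B_t$ precedes $B_{t+1}$ is then invariant, as in~\cite{P86}, and it takes both values $1$ and $r-1$.
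\end{proof}

For example, a network of at least three queues with class-independent routing can be reducible only if the routing is a deterministic cycle and the union of the swapping graphs is disconnected.

\section{Application to machine clusters} \label{sec:app}

The protocols of~\cite[Section~6]{CD21} are tandems of multi-server queues whose customers are tokens. The servers of the first queue are machines and those of the second are job types.

In the distributed-processing protocol~\cite[Section~6.2.2]{CD21}, there is a token class for each job type $k$ and for each group $t$ of machines. Group $t$ has a nonempty set $\Se_t$ of machines and a nonempty set $\K_t$ of job types, and each type has at least one group. The order is given by $t\prec k$ for $k\in\K_t$, and $\K_k=\{k\}$. The first-come-first-served assign-to-the-longest-idle-slot (FCFS-ALIS) protocol, which is equivalent to cancel-on-commit~\cite[Section~6.1]{CD21}, is the case where the groups are the individual machines. In the hierarchical protocol~\cite[Section~6.2.3]{CD21}, the order is a tree with its root on top, and each leaf has its own machine.

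\begin{corollary} \label{cor:cluster}
The FCFS-ALIS and hierarchical models are irreducible for all positive token numbers. The distributed-processing model has this property if and only if no two groups have both the same machines and the same job types.
\end{corollary}

\begin{proof}
We check condition (iii) of Corollary~\ref{cor:multi}. Incomparable nodes of the tree have disjoint sets $\bar\Se_i$. In the distributed-processing model, a class $i$ incomparable with a job type $k$ satisfies $k\notin\bar\K_i$, so $\bar\K_i\ne\bar\K_k$. Two incomparable classes with the same sets $\bar\Se_i$ and $\bar\K_i$ must therefore be groups with the same machines and job types. Conversely, two such groups form a module.
\end{proof}

In the irreducible cases, the product-form formula of~\cite[Section~6.2.1]{CD21} is thus the unique stationary distribution. Corollary~\ref{cor:multi} provides the same test for any other protocol built in that framework.

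\section{Conclusion} \label{sec:ccl}

Under Assumption~\ref{ass}, we found the sets over which the product form~\eqref{eq:pf} must be normalized in two families of closed networks. In a tandem they are governed by the uniform modules of the customer order. When every class visits at least three queues, they are governed by necklaces.

Several questions remain. A classification of networks that mix short and long routes would have to contain both of our theorems. Class changes, and rate functions that violate Assumption~\ref{ass}, may create further invariants. Finally, our proofs construct paths between states without controlling their probability. It would be useful to know how fast these networks approach equilibrium, as~\cite{W26} establishes for a single queue that serves all positions equally.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:dec}} \label{app:dec}

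Throughout this appendix, $P$ is a driver for $\approx$. A \emph{step} on a pair of words either replaces each word by an equivalent one, or applies $\partial$ or $\partial^{-1}$ to their restrictions to a driver, provided that the two paths coincide. Steps preserve both equivalence and non-equivalence. To prove that $H$ is free, it suffices to turn each $H$-pair into two equal words by steps.

A free up-set or down-set $C$ carries an \emph{induced relation}: $a\approx_Ca'$ if $\langle a,e\rangle\approx\langle a',e\rangle$ for every \emph{outer word}~$e$. A subset of $C$ is free for $\approx_C$ if and only if it is free for $\approx$. We will often use the following criterion. A nonempty free up-set or down-set $C'$ of $C$ is a driver for $\approx_C$ if, whenever the paths on $C'$ coincide, there are steps that apply $\partial$ on $C'$, fix the restrictions to $C\setminus C'$, and transform the common outer word by a map that is bijective up to interchanges across free sets.

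\begin{lemma} \label{lem:upX}
Let $X$ be a nonempty free down-set. Then $\up X$ is a driver. If a down-set $D\supseteq X$ is a driver, then $D\cap\up X$ is a driver for $\approx_{\up X}$.
\end{lemma}

\begin{proof}
The first element of $\up X$ in a word $w$ lies in $X$ and is minimal in $P$. Since $X$ is free, it can be moved to the front. Promotion then gives $\partial_{\up X}w$. So $\partial_{\up X}$ can be applied to a pair by steps whenever the paths coincide. By Lemma~\ref{lem:flush}, $\up X$ is free, and~\eqref{eq:driver} follows. For the second claim, move the same element to the front and promote $D$. This applies $\partial$ on $D\cap\up X$ and fixes the restrictions to $D\setminus\up X$ and $P\setminus D$.
\end{proof}

The next lemma is the heart of the proof. It shows that the boundary of a driver has a simple structure.

\begin{lemma} \label{lem:junction}
Let $D$ be a driver that is a down-set and contains $\min P$. Let $Z$ be minimal among the nonempty subsets of $P\setminus D$ such that $D\cup Z$ is a free down-set. Then $\up Z$ is free, and there is a nonempty free down-set $E\subseteq D$ such that $\dn v\setminus\{v\}=E$ for every $v\in\min Z$.
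\end{lemma}

\begin{proof}
We write words as $\langle a,b\rangle$, with $a$ a word of $D$ and $b$ a word of $P\setminus D$. When testing whether a set disjoint from $D$ is free, we need only consider pairs $\langle a,b\rangle,\langle a,b'\rangle$, because $D$ is free. Note that $Z$ is free.

\medskip\noindent\emph{Part 1: $\up Z$ is free.}
Let $D_0=D\cap\dn Z$, a nonempty down-set. For $z\in\max D_0$, put $H_z=\up(Z\cap\up z)$, and let $H$ be the union of these sets. Take an $H$-pair $\langle a,b\rangle,\langle a,b'\rangle$. We maintain a factorization $a=(a_0,a_1)$ in which $a_0$ contains $D_0$, starting with $a_0=a$. Let $z$ be the end of the promotion path of $a_0$, and repeat the following operation.

If $z\notin D_0$, promote $D$. The new word of $D$ begins with the elements of $a_0$ other than $z$. Take this shorter prefix as the new $a_0$.

If $z\in D_0$, then $z\in\max D_0$. Let $x$ be the first element of $H_z$ in $b$, which is the first element of $Z$ above~$z$. Move the elements of $Z$ up to and including $x$ between $a_0$ and $a_1$. This gives an equivalent word, because $a_0$ contains $D_0$ and $Z$ is free. Promote $P$. Then $z$ replaces $x$, and the result is equivalent to $\langle(\partial a_0,a_1),\partial_{H_z}b\rangle$. Do the same with $b'$. The paths coincide since $b$ and $b'$ agree on $H$.

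While $a_0$ has elements outside $D_0$, it has a maximal element outside $D_0$, so the first case eventually occurs by Lemma~\ref{lem:flush}(ii). Hence $a_0$ ends up being a word of $D_0$. From then on, every $z\in\max D_0$ occurs infinitely often, and $b$ and $b'$ become equal by Lemma~\ref{lem:flush}(i). So $H$ is free.

The set $(D\cup Z)\setminus H$ is a free down-set, and $H$ meets $Z$. By minimality, $Z\subseteq H$. Therefore $H=\up Z$, and
\begin{equation} \label{eq:above}
\text{each element of $\min Z$ is above some element of $\max D_0$.}
\end{equation}

\medskip\noindent\emph{Part 2: the down-set $E=\bigcup_{v\in\min Z}(\dn v\setminus\{v\})$ is free.}
The set $\up Z$ is free and disjoint from $E$. It thus suffices to treat $E$-pairs $(f,g),(f',g)$, where $g$ is a word of $\up Z$. Apply $\partial^{-1}$, move $\up Z$ back to the end, and repeat. Each round applies $\partial^{-1}$ to $g$, and the path leaves $g$ at some $v\in\min Z$. The round then applies to $f$ and $f'$ the mirror image of the operation $\partial_U$, with the down-set $\dn v\setminus\{v\}$ in place of $U$. By the mirror image of Lemma~\ref{lem:flush}, every $v$ occurs infinitely often, the paths coincide, and $f$ and $f'$ become equal.

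\medskip\noindent\emph{Part 3: each $v\in\min Z$ is above all of $E$.}
Let $N(v)$ be the set of elements of $\max E$ below $v$. It is nonempty by~\eqref{eq:above}, since $E\subseteq D_0$. We first establish a tool.

\begin{quote}
$(*)$ Let $x\in\min Z$ and $z\in N(x)$. Suppose that, in both $b$ and $b'$, all elements of $Z$ ahead of $x$ belong to $\min Z$ and are not above $z$, and that $\partial_x$ has the same path in both. Then steps turn $\langle a,b\rangle,\langle a,b'\rangle$ into $\langle\tilde a,\partial_xb\rangle,\langle\tilde a,\partial_xb'\rangle$, for some $\tilde a$.
\end{quote}

\noindent Indeed, putting $E$ first and promoting $D$ applies $\partial$ to $a|_E$ and does not affect $b$ or $b'$. By Lemma~\ref{lem:flush}(ii), we can arrange that the path of $a|_E$ ends at $z$. Put $E$ first again, followed directly by the elements of $Z$ up to and including $x$, and promote $P$. Then $z$ replaces $x$, which proves $(*)$.

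Let $Y$ be a nonempty level set of the map $N$ on $\min Z$. We claim that interchanging adjacent elements $v\in Y$ and $y\notin\up Y$ gives an equivalent word. This is clear unless $y\in Z$. In that case, as long as the first element $x$ of $Z$ is ahead of both, apply $(*)$ to $x$. The path avoids $v$, which is minimal in $\up Z$, so it is the same in both words. The new words again differ by one adjacent interchange. It involves $v$ and either $y$ or the smaller element that replaced $y$, and that element still lies in $Z\setminus\up Y$.

Each application deletes a position ahead of the interchange. We thus reach a pair in which $v$ and some $y\notin Y$ are the first two elements of $Z$, in either order. Then $y\in\min Z$, and some $z\in\max E$ is below exactly one of $v$ and $y$. Applying $(*)$ to that one makes the words equal. The claim is proved.

By the claim, the first element of $\up Y$ can always be moved to the front of $b$. So $(*)$ allows us to apply $\partial_{\up Y}$ repeatedly to any $\up Y$-pair, and $\up Y$ is free by Lemma~\ref{lem:flush}. The minimality of $Z$ gives $Z\subseteq\up Y$, that is, $Y=\min Z$. Each element of $\max E$ belongs to some $N(v)$, and hence to all of them.
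\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
We use induction on $|P|$. If $P$ is the only driver, the trivial partition works. Otherwise, reversing the order and the words exchanges $\partial$ and $\partial^{-1}$ and preserves the notion of a driver. We may thus assume that some down-set $D\ne P$ is a driver. Let $X$ be minimal among the nonempty free down-sets that are contained in $D$ and are modules of $D$. The set $D$ itself is a candidate.

\medskip\noindent\emph{The set $X$ is a module of $P$.}
We must show that each element of $\up X\setminus D$ is above all of $X$. We work in $P'=\up X$ with the induced relation. By Lemma~\ref{lem:upX}, both $P'$ and $D'=D\cap P'$ are drivers there, and $D'$ contains $\min P'$.

Consider all the minimal sets $Z$ of Lemma~\ref{lem:junction} for $P'$ and $D'$. The sets $\up Z$ cover $P'\setminus D'$. Otherwise, the complement of their union would be a free down-set strictly larger than $D'$, and would contain one more such set $Z$. It remains to prove that $X\subseteq E$ for each $Z$, with $E$ as in the lemma.

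Suppose not. The elements of $D'\setminus X$ are above all of $X$, so the down-set $E$ is a nonempty proper subset of $X$. We check that $X$ and $E$ are drivers for the relation induced on $X$. Promoting $D'$ applies $\partial$ on $X$, applies $\partial$ on $D'\setminus X$, and changes nothing else. So $X$ is a driver. Next, put $E$ first, followed by the first element of $Z$, and promote $P'$. This applies $\partial$ on $E$, applies $\partial$ on the free set $\up Z$, and changes nothing else. So $E$ is a driver.

By induction, $X$ is partitioned into free modules, and there are at least two because $E$ is a union of parts. A minimal part is a free down-set and a module of $D$. This contradicts the choice of $X$.

\medskip\noindent\emph{Splitting off $X$.}
Let $Q=P\setminus X$ and $W=\up X\setminus X$. The set $W$ is free and lies above all of $X$, while $Q\setminus W$ is incomparable with $X$. Let $C$ be any driver. We show that $C\cap X$ and $C\cap Q$, when nonempty, are drivers for $\approx_X$ and $\approx_Q$. Write the word of $C$ as $(a,b)$, with $a$ on $C\cap X$ and $b$ on $C\cap Q$.

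If $a$ is nonempty, promoting $C$ applies $\partial$ to $a$ and to $b|_W$, and fixes $b|_{Q\setminus W}$. This proves the claim for $C\cap X$. For $C\cap Q$, note that two words $b$ with the same path start with the same element. If that element is in $W$, promoting $C$ gives the restrictions $\partial a$ and $\partial b$, where $\partial$ fixes the empty word. Otherwise, move that element ahead of $a$ before promoting, which gives $a$ and $\partial b$. In both cases the outer word is transformed bijectively, as required.

Taking $C=P$ shows that the induction hypothesis applies to $X$ and to $Q$. Taking $C=\up X$ shows that $W$ is a union of parts of the resulting partition of $Q$. The parts of both partitions are therefore free modules of $P$, and every driver is a union of them.
\end{proof}

\section{End of the proof of Theorem~\ref{theo:three}} \label{app:three}

We identify customers with their classes. A \emph{predecessor} of queue $q$ for $x$ is a queue $u\ne q$ with $p^x_{uq}>0$. Unless stated otherwise, ``serving'' a queue means serving its head and routing the departing customer to another queue.

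An \emph{$(x,y)$-pair} consists of two states that differ only in the order of two adjacent customers $x$ and $y$. Classes $x$ and $y$ are \emph{interchangeable} if the states of every $(x,y)$-pair communicate. A class is \emph{loose} if it is interchangeable with every class. Two classes are \emph{twins} if their routing graphs, with self-loops removed, are one and the same directed cycle.

\begin{lemma} \label{lem:twins}
Classes that are not twins are interchangeable. If $x\ne y$ are twins, then services and rewindings transform each $(x,y)$-pair into one in which $x$ and $y$ are alone in any prescribed queue of their cycle.
\end{lemma}

\begin{proof}
Take an $(x,y)$-pair in queue $q$, with $x\ne y$, and let $u\ne q$. By identical operations on both states, we can make $u$ empty and $x,y$ the last two customers of $q$. First serve $u$ until it is empty. Then rewind the customers behind $x$ and $y$, one at a time. Each of them visits a queue outside $\{q,u\}$, so its routing graph contains $r\to q$ or $r\to u\to q$ for some $r\notin\{q,u\}$. Rewinding it along this route leaves $u$ empty.

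If $x$ and $y$ have distinct predecessors of $q$, rewinding them to these queues gives equal states. Otherwise they have a unique, common predecessor $u$. Empty $u$ as above and rewind both customers. We obtain an $(x,y)$-pair in which they are alone in $u$, and we repeat the argument.

If distinct predecessors never appear, the set of queues encountered is closed under taking predecessors. By irreducibility it equals both $\Q_x$ and $\Q_y$, and each of its queues has a single predecessor. So $x$ and $y$ are twins, and the pair visits every queue of their cycle.
\end{proof}

\begin{lemma} \label{lem:local}
Twins $x$ and $y$ are interchangeable if, in some queue $u$ of their cycle, they are swappable, or $\Delta\mu_u(x,y)>0$, or $p^x_{uu}>0$.
\end{lemma}

\begin{proof}
Let $x$ and $y$ be alone in $u$. The queues $r$ and $v$ before and after $u$ on the cycle are distinct. Both states of the pair lead to a state in which $x$ and $y$ have joined $v$. It thus suffices to obtain both orders of arrival at~$v$ from the arrangement $(x,y)$.

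If $x$ and $y$ are swappable, serving $u$ sends $y$ first. We can also rewind $y$ to $r$, send $x$ to $v$, and then bring $y$ through $u$. If they are not swappable, serving $u$ sends $x$ first. We can send $y$ first either because it is in service, or after routing $x$ back to $u$.
\end{proof}

\begin{lemma} \label{lem:loose}
Every class of a component that is not locked is loose.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:twins} and~\ref{lem:local}, a class whose routing is not deterministic is loose. It therefore suffices to show that $x$ is loose whenever it is linked to a class $z$ that is loose or is not a twin of $x$. Let $x$ and $z$ be swappable in $u$, and let $y\ne x$ be a twin of $x$. We may assume that $y\ne z$ and that $x$ and $y$ are not swappable in $u$, since otherwise they are already known to be interchangeable.

Take an $(x,y)$-pair with $x$ and $y$ alone in $u$. Bring a class-$z$ customer to $u$ by emptying, in turn, the queues on a shortest route to $u$. Redefine $z$ as the first customer behind $x$ and $y$ that is swappable in $u$ with one of them, and is loose or not their twin. Rewind the customers behind $z$.

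We now remove the customers between the pair and $z$. If $z$ is loose, move it ahead of them and rewind them. Otherwise $z$ follows a cycle and is not a twin of $x$. Those that are not twins of $z$ can be moved to the tail, by Lemma~\ref{lem:twins}, and rewound. The others are not twins of $x$, and by the choice of $z$ they are swappable with neither $x$ nor $y$. Rewind $z$, move them ahead of the pair, and serve them. They join the successor of $u$ on their cycle, which differs from its predecessor, so $z$ can then be brought back.

Queue $u$ now holds $(x,y,z)$ or $(y,x,z)$, and $z$ is interchangeable with $x$ and $y$. By symmetry, let $z$ be swappable with $x$. Emptying $u$ from $(x,y,z)$ makes $y$ depart before $x$. This state communicates with the one where $u$ holds $(z,x,y)$, and emptying $u$ from there makes $x$ depart before $y$. Route $z$ to the same queue in all cases. Its position relative to $x$ and $y$ is immaterial, so both outcomes communicate with $(x,y,z)$. Since $(y,x,z)$ leads to one of them, the pair communicates.
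\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{theo:three}]
A customer of an unlocked component can be moved to the tail of its queue and rewound, which leaves the order of the locked customers unchanged. Unlocked customers can thus be distributed and ordered arbitrarily. Customers locked on different cycles are interchangeable. Moreover, those locked on a cycle $C$ can always be moved to the front of their queues, where they behave as if they were alone. We may therefore assume that all customers are locked on $C$. For a queue $q$, let $r$ and $v$ be the distinct queues before and after it.

First, the head of $q$ can be moved to the tail of $v$ without any swap. This is clear if it is alone. Otherwise, rewind the last customer of $q$ to $r$, apply induction on the length of $q$, and bring that customer back. Consequently, all states with the same cyclic sequence of classes communicate.

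Second, two customers $x$ and $y$ that are swappable in $q$ can be exchanged, wherever they stand in this sequence. Arrange that $x$ is last in $v$ and that $q$ holds $(w,y)$. Choose $\hat w$ with $\delta_1(\hat w)=(w,x)$, and consider the state in which $x$ is removed from $v$ and $q$ holds $(\hat w,y)$. Rewinding $y$, serving $q$, and bringing $y$ back gives the original state. Serving $q$ directly gives the state with $x$ and $y$ exchanged. Since components are connected, the customers of each component can be permuted arbitrarily among its positions.

Finally, suppose that two adjacent letters commute. By the previous paragraph, we can place at these positions two classes that witness the commutation, and Lemma~\ref{lem:local} interchanges them. All states with the same necklace therefore communicate.
\end{proof}

\end{document}
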